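# Learning Gaussian Mixtures with Interference via Lipschitz Gates and Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian location mixture is a diagonal quadratic form in the square roots of its component densities. We ask whether it remains learnable in polynomial time when the diagonal matrix of weights is replaced by an arbitrary positive semidefinite matrix, so that components interfere. The answer depends on the phases of the square roots.

For holomorphic square roots on $\mathbb C^d$, we learn every such density with $k$ components to total variation $\varepsilon$, using $\mathrm{poly}(d,k,\varepsilon^{-1},\log(1/\delta))$ samples and exact-real operations. No condition is placed on the means, the coefficients, or the amount of cancellation. The recent polynomial-time learnability of Gaussian location mixtures is the diagonal case. For positive square roots on $\mathbb R^d$, statistical query learning has complexity exponential in $k$, even when the matrix has rank one.

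An interfering mixture has no latent label. The proof replaces the label by a conditional positive operator, and squared distance from a center by polynomial degree. A collision identity then locates the required centers at a single noise level.

## Contents

1. Introduction and main result
2. Three procedures and the learner
3. Moments and collisions of states
4. A Lipschitz gate
5. Recursive compression by degree
6. Centers from pairs of observations
7. Likelihood fitting and capped rejection
8. Scope of the guarantee

A. A statistical query lower bound for positive square roots

## 1 Introduction and main result

Zheng, Xie, and He [ZXH] learn Gaussian location mixtures through square roots of densities. Their analysis represents the target by a positive semidefinite (PSD) matrix with one rank-one term per component. Their algorithm searches over all PSD matrices of bounded trace. Cross terms between components are thus allowed in the hypothesis but absent from the target. What happens when the target has them too?

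There are two natural ways to add cross terms. Let $\gamma(z)=\pi^{-d}e^{-|z|^2}$ be the standard Gaussian density on $\mathbb C^d$, and put $e_\mu(z)=\exp(\mu^*z-|\mu|^2/2)$. Then $|e_\mu(z)|^2\gamma(z)=\gamma(z-\mu)$, so $e_\mu$ is a holomorphic square root of the density ratio. The first model is

$$p(z)=\gamma(z)\sum_{i,j=1}^k S_{ij}\,e_{\mu_i}(z)\overline{e_{\mu_j}(z)},\qquad S\succeq0,\quad \int p=1. \tag{1}$$

The second uses positive square roots of the standard Gaussian density $\varphi$ on $\mathbb R^d$:

$$p(x)=\sum_{i,j=1}^k S_{ij}\sqrt{\varphi(x-\mu_i)\varphi(x-\mu_j)},\qquad S\succeq0,\quad \int p=1. \tag{2}$$

Both are ordinary mixtures when $S$ is diagonal. In general, the entries of $S$ can be arbitrarily large and the terms can almost cancel. For example, in one complex dimension the normalized amplitudes $e_\mu-e_{-\mu}$ give, as $\mu\to0$, the density $|z|^2\gamma(z)$. It vanishes at the origin, which no Gaussian convolution does.

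**Theorem 1.1 (Learning with holomorphic interference).** *Let $d,k\ge1$ and $0<\varepsilon,\delta<1/4$. From independent samples of any density (1), an algorithm using*

$$\mathrm{poly}\big(d,k,\varepsilon^{-1},\log(1/\delta)\big)$$

*samples and operations returns an evaluator for a nonnegative function $q$ and a sampler with output law $\widehat p$. Both programs have polynomial size and running time. With probability at least $1-\delta$,*

$$\int|p-q|\le\varepsilon\qquad\text{and}\qquad \mathrm{TV}(p,\widehat p)\le\varepsilon .$$

*The same holds for every density $p=\gamma\sum_l|f_l|^2$ whose amplitudes $f_l$ lie in a space of entire functions that has dimension at most $k$ and is closed under partial derivatives. The exponents are universal.*

We use the exact-real model of [ZXH]: arithmetic, comparisons, square roots, exponentials, logarithms, and ideal Gaussian draws have unit cost. We also allow sine and cosine, solely to evaluate $e_\mu$.

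If $X$ is a mixture of $k$ identity-covariance Gaussians on $\mathbb R^d$ and $G\sim\varphi$ is independent, then $(X+iG)/\sqrt2$ has the form (1) with diagonal $S$. Ordinary mixtures are therefore included. The last part of the theorem also covers polynomial amplitudes. For instance, a product of $n$ unknown linear forms satisfies its hypothesis with $k=2^n$.

The phases in (1) are essential. A statistical query asks for the expectation of a function with values in $[-1,1]$, and receives an answer that is correct up to a given tolerance.

**Theorem 1.2 (Hardness with positive square roots).** *Let $k$ be sufficiently large and $d\ge k$. Consider the densities (2) with $\operatorname{rank}S=1$ and all means in the unit ball. An algorithm that learns each of them to total variation $1/10$ with probability $2/3$, using statistical queries of tolerance at least $e^{-k/200}$, must make more than $e^{d/40}$ queries.*

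In quantum optics, (1) is the heterodyne outcome law of a state supported on $k$ coherent states. Formula (2) is the law of a fixed homodyne measurement of such a state with real displacements. The two theorems therefore separate the learnability of two standard measurements. Our algorithm is classical, and the proofs use no physics.

**Relation to prior work.** For diagonal $S$, Diakonikolas and Kane obtained quasipolynomial time in general [DK20] and polynomial time for means in a ball of radius $O(\sqrt{\log k})$ [DK25]. Polynomial time for unrestricted means is due to [ZXH] and to Do and Dao [DD26], who also treat the bit model. These analyses condition on the component that generated an observation, so they do not apply to (1).

PSD Gaussian models were studied by Rudi and Ciliberto [RC21], and squared subtractive mixtures by Loconte et al. [LSM+24]. Chen and Kalavasis [CK26], like [ZXH], use PSD models as hypotheses for ordinary mixtures. Superpositions of coherent states have been treated with other kinds of access, including excitation counting for separated centers [SHR+16]. They are also matrix product states, for which tomography using entangling operations is known [CPF+10]. We know of no earlier learner for (1) whose cost is polynomial in both $d$ and $k$.

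Several ingredients are borrowed:

- Recursive tensor compression and tests on differences of samples come from [LL22, DK25].
- Gating one Gaussian view by a log-Lipschitz majorant and compressing the accepted moments of the other comes from [ZXH]. Our gate is an explicitly computable variant of their jet gate.
- The final fit is a variant of those in [ZXH, CK26].
- The identity in Lemma 3.3 is the balanced case of equation (6) of Lupu-Gladstein, Hertz, Heshami, and Goldberg [LHHG24].
- Theorem 1.2 embeds a standard periodic hidden-direction family [SVWX17, BRST21] in (2) and uses the usual correlation argument [FGR+17].

The new steps are the analysis by degree, the use of collisions to find centers without labels, and the recovery of interference from products of local features.

### 1.1 From latent labels to conditional states

**Conditioning without labels.** Split an observation $X$ into two views $(X\pm Z)/\sqrt2$, where $Z\sim\gamma$. For an ordinary mixture, the views are independent given the label. For (1), a weaker property survives. After conditioning on any event of the first view, the second view still belongs to the class, with the same $k$. Its corrected moment matrices remain PSD and have low rank.

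**Degree in place of distance.** The amplitude $e_\mu$ has most of its norm in degrees near $|\mu|^2$. We regard a general amplitude as close to a center when, after translation, it has low degree. A gate built from compressed moments bounds this degree.

**Collisions in place of heavy atoms.** Two samples from a $k$-mixture share a label with probability at least $1/k$. For (1), the difference of two samples has weight at least $1/k$ in degree zero. This remains true after conditioning both samples on the same event. It forces most observations to have many neighbors under the gate, and averaging these neighbors gives a center.

**Restoring the interference.** The conditional laws of the second view are local, so local features describe that view. Pairwise products of these features, including products from different centers, describe the original amplitudes.

## 2 Three procedures and the learner

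### 2.1 States, views, and residuals

Let $\mathcal F$ be the Hilbert space of entire functions on $\mathbb C^d$ with inner product $\langle f,g\rangle=\int\bar fg\,\gamma$. The monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis, and $\partial_j$ is adjoint to multiplication by $z_j$ [Bar61]. Let $P_n$ project onto homogeneous polynomials of degree $n$. Define $P_{\le n}$ and $P_{>n}$ accordingly, and put $N=\sum_n nP_n$.

A finite-dimensional space of entire functions is *stable* if it is closed under partial derivatives. On such a space, translation by $y$ is the matrix exponential of $\sum_jy_j\partial_j$. The space is therefore closed under translation, and its members grow at most exponentially. This justifies the integrations and differentiations below.

A *state of order at most $k$* is an operator $\omega=\sum_lf_lf_l^*$ on $\mathcal F$, with all $f_l$ in one stable space of dimension at most $k$. Write

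$$p_\omega=\gamma\sum_l|f_l|^2,\qquad \omega(T)=\operatorname{tr}(\omega T)=\sum_l\langle f_l,Tf_l\rangle .$$

Expansion in monomials gives

$$\int p_\omega=\operatorname{tr}\omega,\qquad \int|z|^2p_\omega=\omega(N)+d\operatorname{tr}\omega. \tag{3}$$

A random vector *has state* $\omega$ if its density is $p_\omega$. The kernel $\sum_lf_l(z)\overline{f_l(w)}$ is determined by its diagonal, so $p_\omega$ determines $\omega$. Factoring $S$ shows that (1) has a state of order at most $k$.

Three operations preserve the class. Let $X$ have state $\rho=\sum_lf_lf_l^*$ of order at most $k$.

**Translation.** The operator $(U_cf)(z)=e_c(z)f(z-c)$ is unitary, has inverse $U_{-c}$, and maps stable spaces to stable spaces. The vector $X-c$ has state $\rho^{[c]}:=U_c^*\rho U_c$.

**Difference.** Let $X'$ be independent of $X$, with state $\sum_mf'_mf_m'^*$ of order at most $k$. The pair $(X\pm X')/\sqrt2$ has density

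$$\gamma(s)\gamma(y)\sum_{l,m}\Big|f_l\Big(\frac{s+y}{\sqrt2}\Big)f'_m\Big(\frac{s-y}{\sqrt2}\Big)\Big|^2. \tag{4}$$

As functions of $y$, these products lie in one stable space of dimension at most $k^2$, for every $s$. Hence $(X-X')/\sqrt2$ has a state of order at most $k^2$.

**Splitting.** A *split* of $X$ is the pair $A=(X+Z)/\sqrt2$, $B=(X-Z)/\sqrt2$, with independent $Z\sim\gamma$. Its density is

$$\gamma(a)\gamma(b)\sum_l\big|f_l\big((a+b)/\sqrt2\big)\big|^2 .$$

Given $A=a$, the vector $B$ has a state $\rho_a$. All these states are supported on one stable space of dimension at most $k$. Put

$$\rho_\Omega=\mathbb E[\mathbf 1_\Omega(A)\rho_A],\qquad \bar\rho=\mathbb E\rho_A .$$

Then $\rho_\Omega$ describes the unnormalized law of $B$ on the event $A\in\Omega$. It has order at most $k$ and increases with $\Omega$ in the PSD order.

Finally, regard a finite family $\Psi$ of features in $\mathcal F$ as the map $x\mapsto\sum_ix_i\psi_i$. For $\zeta>0$, its *residual* is $L_{\Psi,\zeta}=(I+\Psi\Psi^*/\zeta)^{-1}$. The ridge regression formula gives

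$$\langle f,L_{\Psi,\zeta}f\rangle=\min_x\big\{\|f-\Psi x\|^2+\zeta|x|^2\big\}. \tag{5}$$

Thus $0\preceq L_{\Psi,\zeta}\preceq I$, and adding features decreases the residual.

### 2.2 The three procedures

**Theorem 2.1 (Local dictionary).** *Suppose samples with a state $\sigma$ of order at most $K$ are available, and let $D\ge2+\log(dK^2)$ be an integer. A procedure of cost $e^{O(D)}$ returns a family $\Psi$ of at most $1+DK^2$ polynomials. Each has degree at most $D$, norm at most one, and evaluation cost $e^{O(D)}$. With probability at least $1-e^{-D}$, simultaneously for all $\zeta,\lambda>0$ and all trace-one states $\omega\preceq\lambda\bar\sigma$,*

$$\omega(L_{\Psi,\zeta})\le\omega(P_{>D})+\lambda e^{-D}+\zeta. \tag{6}$$

**Theorem 2.2 (Centers for conditional states).** *There is a universal integer $C_1\ge1$ with the following property. Suppose samples with a state $\rho$ of order at most $k$ are available, and let $D\ge2+\log(dk^4)$ be an integer. A randomized procedure of cost $e^{O(D)}$ maps $a\in\mathbb C^d$ to a center $c(a)$. If $A$ is the first view of an independent sample, then*

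$$\mathbb E\,\rho_A^{[c(A)]}(P_{>C_1D})\le12ke^{-D/2}. \tag{7}$$

*The expectation includes the samples and randomness of the procedure.*

**Theorem 2.3 (Fitting an approximate representation).** *Let $\xi=(\xi_1,\dots,\xi_n)$ be evaluable functions of norm at most one. Suppose $\xi_i$ is $e_{c_i}$ times a polynomial of degree at most $s$, with $c_i$ known. Let $\Lambda\ge1$ and $0<\theta\le1/4$, put $M=n3^s\Lambda/\theta$, and assume $\theta\log M\le1$. Suppose a density $p$ satisfies*

$$\|p-\gamma\,\xi^*G_0\xi\|_1\le\theta\quad\text{for some }G_0\succeq0\text{ with }\operatorname{tr}G_0\le\Lambda .$$

*From samples of $p$, a procedure returns a nonnegative evaluator $q$ and a sampler with law $\widehat p$. With probability at least $1-\delta'$, both $\|p-q\|_1$ and $\mathrm{TV}(p,\widehat p)$ are at most $60\sqrt{\theta\log M}$. All costs are polynomial in $d$, $M$, $\log(1/\delta')$, and the cost of evaluating $\xi$.*

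### 2.3 An explicit schedule at one noise level

Let $\rho$ be the state of the target. For a sufficiently large universal constant $C_*$, set

$$D=\Big\lceil C_*\log\frac{dk\log(1/\delta)}{\varepsilon}\Big\rceil,\qquad D'=C_1D,\qquad t=e^{-D/2},\qquad m=\lceil e^D\rceil .$$

**Algorithm.** Every call uses fresh samples.

1. Draw first views $a_1,\dots,a_m$. Compute $c_j=c(a_j)$ by Theorem 2.2.
2. For each $j$, apply Theorem 2.1 to $X-\sqrt2c_j$, with order $k$ and degree $D'$. Apply $U_{c_j}$ to the resulting features.
3. Run Steps 1 and 2 independently $\lceil\log_2(2/\delta)\rceil$ times. Let $\Psi$ collect all the features.
4. Form the family $\Xi$ of products $\psi(z/\sqrt2)\psi'(z/\sqrt2)$ over ordered pairs in $\Psi$.
5. Apply Theorem 2.3 to $\Xi$ with $s=2D'$, $\Lambda=e^D$, $\theta=e^{-D/5}$, and $\delta'=\delta/2$.

### 2.4 Proof of Theorem 1.1

**The residual of one view.** First let $\Psi$ contain the features from one run of Steps 1 and 2, and write $L=L_{\Psi,t}$. Almost every $\rho_a$ is supported on the range of $\bar\rho$. Taking the inverse on that range,

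$$\rho_a\preceq\lambda(a)\bar\rho,\qquad \lambda(a)=\operatorname{tr}(\bar\rho^{-1}\rho_a),\qquad \mathbb E\lambda(A)=\operatorname{rank}\bar\rho\le k .$$

A split of $X-\sqrt2c_j$ is $(A-c_j,B-c_j)$. The call in Step 2 therefore has $\bar\sigma=\bar\rho^{[c_j]}$. Apply (6) to $\omega=\rho_{a_j}^{[c_j]}$, use $L\preceq I$ when the call fails, and then use (7):

$$\mathbb E\,\rho_{a_j}(L)\le12kt+ke^{-D'}+t+e^{-D'}\le15kt .$$

The operators $\rho_{a_j}$ are independent and have mean $\bar\rho$. They have Hilbert–Schmidt norm at most one and act on a common space of dimension at most $k$. Their average is therefore within $\sqrt{k/m}\le kt$ of $\bar\rho$ in expected trace norm. Since $\|L\|\le1$, we obtain $\mathbb E\bar\rho(L)\le16kt$.

By Markov's inequality, each run has residual at most $32kt$ with probability at least $1/2$. For the full family $\Psi$, it follows that

$$\bar\rho(L_{\Psi,t})\le32kt \tag{8}$$

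with probability at least $1-\delta/2$. Assume (8).

**Products of features.** The map $(Vf)(a,b)=f((a+b)/\sqrt2)$ is an isometry from $\mathcal F$ to $\mathcal F\otimes\mathcal F$. Both partial traces of $V\rho V^*$ equal $\bar\rho$. Rotating coordinates and using the mean value property gives

$$(V^*F)(z)=F(z/\sqrt2,z/\sqrt2).$$

Thus $\Xi=V^*(\Psi\otimes\Psi)$, and each product feature has norm at most one. A product from centers $c,c'$ equals $e_{(c+c')/\sqrt2}$ times a polynomial of degree at most $2D'$.

For $u,v\ge0$ we have $(1+uv)^{-1}\le(1+u)^{-1}+(1+v)^{-1}$. Applying this to the eigenvalues of $\Psi\Psi^*/t$ yields

$$L_{\Psi\otimes\Psi,t^2}\preceq L_{\Psi,t}\otimes I+I\otimes L_{\Psi,t}.$$

Also $\|f-\Xi x\|\le\|Vf-(\Psi\otimes\Psi)x\|$, because $V^*$ is a contraction. By (5) and (8),

$$\rho(L_{\Xi,t^2})\le2\bar\rho(L_{\Psi,t})\le64kt\le1. \tag{9}$$

Write $\rho=\sum_lf_lf_l^*$, and take the minimizers $x_l$ in (5). They satisfy

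$$\sum_l\|f_l-\Xi x_l\|^2\le64kt,\qquad \sum_l|x_l|^2\le t^{-2}=\Lambda .$$

Put $G_0=\sum_l\bar x_lx_l^T$. Then $G_0\succeq0$, $\operatorname{tr}G_0\le\Lambda$, and $\xi^*G_0\xi=\sum_l|\Xi x_l|^2$. Cauchy–Schwarz gives

$$\|p-\gamma\,\xi^*G_0\xi\|_1\le3\sqrt{64kt}=24\sqrt k\,e^{-D/4}\le\theta$$

when $C_*$ is large.

**Accuracy and cost.** The number of features is $e^{O(D)}$. Hence $\log M\le C_2D$ in Theorem 2.3, where $C_2$ does not depend on $C_*$. The final error is at most $60\sqrt{C_2De^{-D/5}}$, which is at most $\varepsilon$ for large $C_*$. The total failure probability is at most $\delta$. Every loop has a prescribed cap, so the cost on every outcome is $e^{O(D)}$. This is the claimed polynomial. □

## 3 Moments and collisions of states

For a tensor $T$ of order $n$, orthogonality of monomials gives

$$\|\langle T,z^{\otimes n}\rangle\|^2=n!\,|\operatorname{sym}T|^2\le n!\,|T|^2, \tag{10}$$

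where $|\cdot|$ is the Frobenius norm. Write $P_nf=\langle T_n(f),z^{\otimes n}\rangle/\sqrt{n!}$ with $T_n(f)$ symmetric. For a state $\omega=\sum_lf_lf_l^*$, put $\omega_{(n)}=P_n\omega P_n$ and define

$$M_h(\omega)_{IJ}=\sum_l\langle\partial^If_l,\partial^Jf_l\rangle,\qquad I,J\in[d]^h .$$

This Gram matrix is PSD and depends linearly on $\omega$. It is therefore monotone in $\omega$.

**Lemma 3.1 (Moment matrices).** *Let $\omega$ have order at most $K$.*

*(a) The rank of $M_h(\omega)$ is at most $K^2$.*

*(b) With $Z\sim\gamma$,*

$$M_h(\omega)=\int\mathbb E_Z\big[(y+Z)^{\otimes h}\big((y-Z)^{\otimes h}\big)^*\big]\,p_\omega(y)\,dy .$$

*(c) We have $M_h(\omega)=\sum_nM_h(\omega_{(n)})$ and $M_n(\omega_{(n)})=n!\sum_lT_n(f_l)T_n(f_l)^*$. For $1\le h\le n$, the partial trace of $M_h(\omega_{(n)})$ over its last index is $(n-h+1)M_{h-1}(\omega_{(n)})$.*

*Proof.* (a) The form $x^*M_h(\omega)x$ vanishes whenever $\sum_Jx_J\partial^J$ vanishes on the supporting stable space. The operators on that space form a vector space of dimension at most $K^2$.

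(b) Write $u\cdot z=\sum_ju_jz_j$. The adjoint of multiplication by $e^{u\cdot z}$ is translation by $\bar u$. Since $\mathbb Ee^{u\cdot Z-\bar v\cdot\bar Z}=e^{-u\cdot\bar v}$,

$$\begin{aligned}\int\mathbb E_Z\Big[e^{u\cdot(y+Z)}\,\overline{e^{v\cdot(y-Z)}}\Big]|f(y)|^2\gamma(y)\,dy&=e^{-u\cdot\bar v}\langle e^{v\cdot z}f,e^{u\cdot z}f\rangle\\&=\langle f(\cdot+\bar u),f(\cdot+\bar v)\rangle .\end{aligned}$$

Differentiate in $u$ and $\bar v$ at zero, and sum over $f=f_l$.

(c) Distinct degrees remain orthogonal after $h$ derivatives, which gives the first identity. The second follows from $\partial^IP_nf=\sqrt{n!}\,\overline{T_n(f)_I}$ for $I\in[d]^n$. For the third, homogeneous polynomials $g,g'$ of degree $r$ satisfy $\sum_j\langle\partial_jg,\partial_jg'\rangle=r\langle g,g'\rangle$ by Euler's identity. Take $r=n-h+1$. □

**Lemma 3.2 (Moments at a fixed degree).** *If $f$ is homogeneous of degree $n$, then*

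$$\int(zz^*)^{\otimes s}|f|^2\gamma\preceq\frac{(n+s)!}{n!}\,\|f\|^2I .$$

*Proof.* The quadratic form at $T$ is the squared norm of $\langle T\otimes T_n(f),z^{\otimes(n+s)}\rangle/\sqrt{n!}$. Apply (10). □

**Lemma 3.3 (Collisions).** *Let $X,X'$ be independent with the same state $\rho$ of order at most $k$. The state $\sigma$ of $(X-X')/\sqrt2$ satisfies*

$$\sigma(P_0)=\operatorname{tr}\bar\rho^2\ge1/k .$$

*Proof.* Put $g_{lm}(s,y)=f_l((s+y)/\sqrt2)f_m((s-y)/\sqrt2)$. By (4),

$$\sigma(P_0)=\sum_{l,m}\int|g_{lm}(s,0)|^2\gamma(s)\,ds .$$

The kernel of $\bar\rho$ at $(b,b')$ is $\sum_l\int f_l((a+b)/\sqrt2)\overline{f_l((a+b')/\sqrt2)}\,\gamma(a)\,da$. Take independent $a,b,a',b'\sim\gamma$ and set

$$s=\frac{a+b+a'+b'}2,\qquad y=\frac{a+b-a'-b'}2,\qquad y'=\frac{a-b-a'+b'}2 .$$

These are independent standard complex Gaussian vectors. Multiplying the two kernels gives

$$\operatorname{tr}\bar\rho^2=\sum_{l,m}\mathbb E\,g_{lm}(s,y)\overline{g_{lm}(s,y')} .$$

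By the mean value property, averaging over $y$ and $y'$ sets both to zero. This proves the identity. The inequality holds because $\bar\rho$ has trace one and rank at most $k$. □

## 4 A Lipschitz gate

Fix an integer $D\ge2$. Let $\Gamma$ be a matrix on $(\mathbb C^d)^{\otimes h}$, where $1\le h\le D$, with between one and $e^D$ orthonormal rows. Define

$$J_\Gamma(x)=\operatorname{tr}\big[\Gamma\,(I+xx^*/D)^{\otimes h}\,\Gamma^*\big]\ge1 .$$

A *gauge* is a maximum $\ell$ of at most $D$ such functions $\log J_\Gamma$. Its gate accepts a first view $A$ when $\ell(A)\le6D$.

**Lemma 4.1 (Gate estimates).** *Let $\ell$ be a gauge.*

*(a) For a split $(A,B)$ of any random vector and every real $u$,*

$$\mathbb Ee^{u(\ell(B)-\ell(A))}\le e^{u^2D/2}.$$

*In particular, $\mathbb P\big(\ell(A)>6D,\ \ell(B)\le4D\big)\le e^{-2D}$.*

*(b) Every state $\omega$ satisfies $\int_{\ell\le4D}p_\omega\ge\frac12\,\omega(P_{\le D})$.*

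*(c) For every $x$, we have $\mathbb E_Z|\Gamma(x+Z)^{\otimes h}|^4\le(4D)^{2h}J_\Gamma(x)^2$.*

*Proof.* (a) Put $W(x)=I+xx^*/D$. Its derivative in a unit direction $v$ satisfies

$$\pm\frac{vx^*+xv^*}{D}\preceq\frac{vv^*+xx^*/D}{\sqrt D}\preceq\frac{W(x)}{\sqrt D}.$$

By the product rule, the derivative of $\log J_\Gamma$ has magnitude at most $h/\sqrt D\le\sqrt D$. Hence $\ell$ is $\sqrt D$-Lipschitz.

Condition on the vector being split, and write $Z=G/\sqrt2$ with $G$ standard normal in $\mathbb R^{2d}$. Then $\ell(B)-\ell(A)$ is an odd, $\sqrt D$-Lipschitz function of $G$. A centered $L$-Lipschitz function $F$ of a standard normal vector satisfies $\mathbb Ee^{uF}\le e^{u^2L^2/2}$ [BLM13, Theorem 5.5]. This gives the first claim. The second follows from Markov's inequality with $u=-2$.

(b) The gauge is invariant under $x\mapsto e^{i\phi}x$. Averaging over $\phi$ removes cross terms between degrees, so

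$$\int_{\ell\le4D}p_\omega=\sum_n\int_{\ell\le4D}p_{\omega_{(n)}} .$$

For $n\le D$, expand the tensor power and apply Lemma 3.2, using $(n+s)!/n!\le(2D)^s$. This gives

$$\int W^{\otimes h}p_{\omega_{(n)}}\preceq3^h\omega(P_n)I .$$

Therefore $\int e^\ell p_{\omega_{(n)}}\le De^D3^D\omega(P_n)\le e^{3D}\omega(P_n)$. By Markov's inequality, at least half the mass of $p_{\omega_{(n)}}$ lies in $\{\ell\le4D\}$.

(c) Expand $(x+Z)^{\otimes2h}$ into $4^h$ terms and apply Cauchy–Schwarz. Lemma 3.2 with $n=0$ gives $\mathbb E(ZZ^*)^{\otimes s}\preceq(2D)^sI$ for $s\le2h$. Hence

$$\mathbb E\big((x+Z)(x+Z)^*\big)^{\otimes2h}\preceq4^h(xx^*+2DI)^{\otimes2h}\preceq(4D)^{2h}W(x)^{\otimes2h}.$$

Conjugate by $\Gamma\otimes\Gamma$ and take the trace. □

## 5 Recursive compression by degree

The following proposition contains Theorem 2.1. Its additional conclusion will be used to find centers.

**Proposition 5.1 (Compression with a degree cutoff).** *Let $C_0=\lceil e^{24}\rceil+1$. Under the hypotheses of Theorem 2.1, a procedure of cost $e^{O(D)}$ constructs the family $\Psi$ and a gauge $\ell$ of evaluation cost $e^{O(D)}$. Put $\Omega=\{\ell\le6D\}$. With probability at least $1-e^{-D}$, both (6) and*

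$$\sigma_\Omega(NP_{>C_0D})\le e^{-D} \tag{11}$$

*hold.*

### 5.1 Estimating the accepted moments

Start with $\Phi_0=1$. At stage $h=1,\dots,D$, suppose $\Phi_{h-1}$ has at most $K^2$ orthonormal rows. Set

$$\Gamma_h=\Phi_{h-1}\otimes I_d,\qquad \ell_h=\max_{j\le h}\log J_{\Gamma_j},\qquad \Omega_h=\{\ell_h\le6D\}.$$

The matrix $\Gamma_h$ has at most $dK^2\le e^D$ rows, so $\ell_h$ is a gauge. From a fresh split $(A,B)$ and an independent $Z'\sim\gamma$, form

$$H=D^{-h}\,\mathbf 1_{\Omega_h}(A)\;\Gamma_h(B+Z')^{\otimes h}\big(\Gamma_h(B-Z')^{\otimes h}\big)^* .$$

By Lemma 3.1, its mean is $H_h=D^{-h}\Gamma_hM_h(\sigma_{\Omega_h})\Gamma_h^*$, which is PSD of rank at most $K^2$. Cauchy–Schwarz and Lemma 4.1(c),(a) give

$$\mathbb E\|H\|_F^2\le16^D\,\mathbb E\big[\mathbf 1_{\Omega_h}(A)e^{2\ell_h(B)}\big]\le16^De^{12D}e^{2D}\le e^{17D}. \tag{12}$$

Put $\eta=e^{-5D}$. Average $\lceil e^{30D}\rceil$ trials and take the Hermitian part. By Chebyshev's inequality, the result is within $\eta/2$ of $H_h$ in Frobenius norm, except with probability $4e^{-3D}$. Over all stages, the failure probability is at most $e^{-D}$.

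Apply Jacobi rotations with largest pivot to reduce the off-diagonal Frobenius norm to $\eta/2$. On the successful event, (12) bounds the norm of the input, so a prescribed $e^{O(D)}$ rotations suffice. The accumulated basis is unitary on every outcome. Let $O_h$ select the $K^2$ basis vectors with largest diagonal entries, or all of them if there are fewer. Put

$$\Phi_h=O_h\Gamma_h,\qquad \Pi_h=\Phi_h^*\Phi_h .$$

The matrix obtained by discarding the off-diagonal entries is within $\eta$ of $H_h$. By Weyl's inequality, its unselected eigenvalues are at most $\eta$. The compression of $H_h$ to the unselected space thus has norm at most $2\eta$. It is PSD of rank at most $K^2$, so its trace is at most $2K^2\eta\le2e^{-4D}$.

Set $\ell=\ell_D$ and $\nu=\sigma_\Omega$. Since $\nu\preceq\sigma_{\Omega_h}$ for every $h$,

$$\operatorname{tr}\big[(\Pi_{h-1}\otimes I-\Pi_h)M_h(\nu)\big]\le2e^{-4D}D^h. \tag{13}$$

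Each trial has rank at most one, so $|\operatorname{tr}H|\le\|H\|_F$. Thus (12) also gives

$$\operatorname{tr}[\Pi_DM_D(\nu)]\le D^D\operatorname{tr}H_D\le D^De^{9D}. \tag{14}$$

No full tensor is stored. We evaluate $\Phi_hz^{\otimes h}=O_h(\Phi_{h-1}z^{\otimes(h-1)}\otimes z)$ recursively. For the gauge, put

$$\Theta_0=1,\qquad \Theta_h=O_h\big(\Theta_{h-1}\otimes(I+xx^*/D)\big)O_h^* .$$

Then $J_{\Gamma_h}(x)=(d+|x|^2/D)\operatorname{tr}\Theta_{h-1}$. All costs are $e^{O(D)}$.

### 5.2 A recursion within each degree

Define the nonnegative quantities

$$s_h(n)=\operatorname{tr}[\Pi_hM_h(\nu_{(n)})],\qquad r_h(n)=\operatorname{tr}\big[(\Pi_{h-1}\otimes I-\Pi_h)M_h(\nu_{(n)})\big].$$

By Lemma 3.1(c), their sums over $n$ obey (14) for $s_D$ and (13) for $r_h$. The same lemma gives $s_0(n)=\nu(P_n)$ and

$$s_h(n)=(n-h+1)s_{h-1}(n)-r_h(n)\qquad(1\le h\le\min\{n,D\}).$$

Write $(n)_h=n(n-1)\cdots(n-h+1)$. Dividing by $(n)_h$ and summing yields

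$$\nu(P_n)=\frac{s_j(n)}{(n)_j}+\sum_{h=1}^j\frac{r_h(n)}{(n)_h}\qquad(0\le j\le\min\{n,D\}). \tag{15}$$

**High degrees.** For $n>C_0D$, take $j=D$ in (15). We have $n/(n)_D\le((C_0-1)D)^{-(D-1)}$ and $n/(n)_h\le1/(h-1)!$. Therefore

$$\nu(NP_{>C_0D})\le\frac{De^{9D}}{(C_0-1)^{D-1}}+2e^{-4D}\sum_{h\ge1}\frac{D^h}{(h-1)!}\le3De^{-3D}\le e^{-D}.$$

This proves (11).

**Low degrees.** Define the operator $0\preceq\Delta\preceq P_{\le D}$ by

$$\langle f,\Delta f\rangle=\sum_{n\le D}|(I-\Pi_n)T_n(f)|^2 .$$

Use Lemma 3.1(c), then (15) with $j=n$, and $(n)_h\ge h!$:

$$\nu(\Delta)=\sum_{n\le D}\Big(\nu(P_n)-\frac{s_n(n)}{n!}\Big)\le2e^{-4D}\sum_{h\ge1}\frac{D^h}{h!}\le2e^{-3D}.$$

The state $\nu'=\bar\sigma-\nu$ describes $B$ on the event $\ell(A)>6D$. By Lemma 4.1(b),(a),

$$\nu'(\Delta)\le\nu'(P_{\le D})\le2\,\mathbb P\big(\ell(A)>6D,\ \ell(B)\le4D\big)\le2e^{-2D}.$$

Adding the two bounds gives $\bar\sigma(\Delta)\le e^{-D}$.

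Let $\Psi$ consist of the coordinates of $\Phi_nz^{\otimes n}/\sqrt{n!}$ for $0\le n\le D$. They have norm at most one by (10). Given $f$, take the coefficients $x=(\overline{\Phi_nT_n(f)})_{n\le D}$. Then $|x|\le\|f\|$ and

$$\Psi x=\sum_{n\le D}\langle\Pi_nT_n(f),z^{\otimes n}\rangle/\sqrt{n!}.$$

Equations (5) and (10) now give $L_{\Psi,\zeta}\preceq P_{>D}+\Delta+\zeta I$. If $\omega\preceq\lambda\bar\sigma$, then $\omega(\Delta)\le\lambda e^{-D}$, and (6) follows. This proves Proposition 5.1 and Theorem 2.1. □

## 6 Centers from pairs of observations

### 6.1 Transferring a degree bound

If two points are close and one is near the origin, so is the other. The next lemma is the corresponding statement for degree.

**Lemma 6.1 (Degree transfer).** *Let $Y_0,Y_1$ be independent with states $\omega_0,\omega_1$, and let $\sigma$ be the state of $(Y_1-Y_0)/\sqrt2$. For every integer $n\ge1$,*

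$$\omega_0(P_{>60n})\,\omega_1(P_{\le6n})\le2\sigma(P_{>n})+2e^{-2n}.$$

*Proof.* Work with functions $F(z_0,z_1)$ in $\mathcal F\otimes\mathcal F$. Let $N_1$ measure degree in $z_1$. Let $N_-$ measure degree in $(z_1-z_0)/\sqrt2$ when $(z_1+z_0)/\sqrt2$ is held fixed. Put $Q=P_{>60n}\otimes P_{\le6n}$, and let $R$ project onto $N_-\le n$. By (4),

$$\sigma(P_{>n})=(\omega_0\otimes\omega_1)(I-R).$$

The operators $2^{-N_1}$ and $2^{-N_-}$ are linear substitutions in $(z_0,z_1)$, with matrices

$$\begin{pmatrix}1&0\\0&1/2\end{pmatrix},\qquad\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$

The product of these matrices, in either order, has Frobenius norm $\sqrt{50}/8<0.9$. By (10), the operator $2^{-N_1}2^{-N_-}$ therefore has norm at most $0.9^j$ on polynomials homogeneous of total degree $j$.

All the operators above preserve total degree, and $Q$ vanishes in total degrees at most $60n$. The factorization

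$$QR=(Q2^{N_1})(2^{-N_1}2^{-N_-})(2^{N_-}R)$$

gives $\|QR\|\le2^{6n}\,0.9^{60n}\,2^n\le e^{-n}$. Consequently

$$\|QF\|^2\le2e^{-2n}\|F\|^2+2\|(I-R)F\|^2 .$$

Sum this inequality over the amplitudes of $\omega_0\otimes\omega_1$. □

### 6.2 The averaging procedure

We prove Theorem 2.2. Put $t=e^{-D/2}$, $n_0=C_0D$, and $C_1=60C_0$.

Apply Proposition 5.1, with $K=k^2$, to differences $(X_1-X_0)/\sqrt2$ of independent observations. Let $\sigma$ be their state and $\ell$ the resulting gauge. Define

$$\Omega(a)=\big\{a':\ell\big((a'-a)/\sqrt2\big)\le6D\big\},\qquad \alpha(a)=\mathbb P\big(A\in\Omega(a)\big).$$

On input $a$, draw $n_1=\lceil(2d+4n_0+8)/t^2\rceil$ fresh splits. Return the average $c(a)$ of the second views whose first views lie in $\Omega(a)$. Return zero if there are none.

The call to Proposition 5.1 fails with probability at most $e^{-D}\le t$. Fix a successful outcome. Let $(A_0,B_0)$ and $(A_1,B_1)$ be independent splits of $X_0$ and $X_1$. Then

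$$A_-=(A_1-A_0)/\sqrt2,\qquad B_-=(B_1-B_0)/\sqrt2$$

form a split of $(X_1-X_0)/\sqrt2$.

### 6.3 Most observations have many neighbors

Let $\mathcal T=\{a:\alpha(a)<t\}$ and $u=\mathbb P(A\in\mathcal T)$. Suppose $u>0$. Given $A_0,A_1\in\mathcal T$, the vectors $B_0,B_1$ are independent with the same state $\rho_{\mathcal T}/u$, of order at most $k$. Lemmas 3.3 and 4.1(b) show that $\ell(B_-)\le4D$ has conditional probability at least $1/(2k)$. Hence

$$\frac{u^2}{2k}\le\mathbb P\big(A_0\in\mathcal T,\ \ell(A_-)\le6D\big)+\mathbb P\big(\ell(A_-)>6D,\ \ell(B_-)\le4D\big)\le ut+e^{-2D}.$$

The last step uses the definition of $\mathcal T$ and Lemma 4.1(a). Solving the quadratic inequality gives

$$\mathbb P\big(\alpha(A)<t\big)\le2kt+\sqrt{2k}\,e^{-D}\le4kt. \tag{16}$$

### 6.4 The average is a valid center

Condition on $A_0=a$ and $A_1\in\Omega(a)$, where $\alpha(a)>0$. The vectors $B_0,B_1$ are then independent, with states $\rho_a$ and $\tau_a=\rho_{\Omega(a)}/\alpha(a)$. Let $\kappa_a$ be the conditional state of $B_-$, and put $\beta(a)=\kappa_a(NP_{>n_0})$.

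Comparing densities gives $\sigma_\Omega=\mathbb E[\alpha(A_0)\kappa_{A_0}]$, where $\Omega=\{\ell\le6D\}$. Thus (11) implies

$$\mathbb E\big[\beta(A_0)\mathbf 1_{\alpha(A_0)\ge t}\big]\le e^{-D}/t=t. \tag{17}$$

Call $a$ *good* if $\alpha(a)\ge t$ and $\beta(a)\le1$. By (16) and (17), $A_0$ is good except with probability $(4k+1)t$.

Fix a good $a$, and keep the conditioning above. Put $b=\mathbb EB_1$ and $v=\mathbb E|B_1-b|^2$. Independence and (3) give

$$v+\mathbb E|B_0-b|^2=2\,\mathbb E|B_-|^2=2d+2\kappa_a(N)\le2d+2n_0+2 .$$

Applying (3) to $B_0-b$ gives $\mathbb E|B_0-b|^2\ge d$. Therefore $v\le d+2n_0+2$.

By Chebyshev's inequality, the procedure accepts at least $n_1t/2$ trials except with probability $4/(n_1t)$. Given the accepted indices, their second views are independent with state $\tau_a$. A second use of Chebyshev's inequality gives

$$\mathbb P\big(|c(a)-b|>1\big)\le\frac{4+2v}{n_1t}\le t .$$

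Suppose $c=c(a)$ satisfies $|c-b|\le1$. By (3),

$$\tau_a^{[c]}(N)=v+|c-b|^2-d\le3n_0,$$

so $\tau_a^{[c]}(P_{\le6n_0})\ge1/2$. Apply Lemma 6.1 to $B_0-c$ and $B_1-c$, whose normalized difference is still $B_-$. This gives

$$\rho_a^{[c]}(P_{>60n_0})\le4\beta(a)+4e^{-2n_0}\le4\beta(a)+t .$$

By (17), this case contributes at most $5t$ to the expectation in (7). The exceptional events have total probability at most $t+(4k+1)t+t$. The expectation is therefore at most $(4k+8)t\le12kt$. This proves Theorem 2.2. □

## 7 Likelihood fitting and capped rejection

We prove Theorem 2.3.

**Bounded features.** Put $\gamma_i(z)=\gamma(z-c_i)$, $Q=n^{-1}\sum_i\gamma_i$, and $w=\xi\sqrt{\gamma/Q}$. Write $\xi_i=e_{c_i}g_i$, so that $\int|g_i|^2\gamma_i\le1$. Gaussian hypercontractivity states that $\|g\|_4\le3^{s/2}\|g\|_2$ for polynomials of degree at most $s$ [OD14]. It extends to complex values by Minkowski's inequality. Since $\gamma_i\le nQ$,

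$$\mathbb E_Q|w|^4\le n\sum_i\int|g_i|^4\frac{\gamma_i^2}{Q}\le n^39^s .$$

Set $T=n^39^s\Lambda/\theta\le M^3$ and $\widetilde w=w\mathbf 1_{|w|^2\le T}$. On the set $\mathcal K=\{G\succeq0:\operatorname{tr}G\le\Lambda\}$, define

$$F_G=\theta+\widetilde w^*G\widetilde w\in[M^{-1},M^5].$$

Truncation changes $Q\,w^*G_0w$ by at most $\Lambda\,\mathbb E_Q|w|^4/T\le\theta$ in $L^1$. Hence $\widetilde p=QF_{G_0}$ satisfies $\|p-\widetilde p\|_1\le3\theta$.

**The concave program.** Consider

$$\mathcal L(G)=\mathbb E_p\log F_G-\mathbb E_QF_G .$$

Both integrands are bounded by $\mathrm{poly}(M)$ and are $\mathrm{poly}(M)$-Lipschitz in $G$. The set $\mathcal K$ has real dimension $n^2$ and diameter at most $2\Lambda$. Apply Hoeffding's inequality on a net of $\mathcal K$. With $\mathrm{poly}(M,\log(1/\delta'))$ samples from each of $p$ and $Q$, the empirical objective is uniformly within $\theta$ of $\mathcal L$, with probability at least $1-\delta'$.

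The empirical objective is concave, with Hessian norm at most $T^2/\theta^2$. The Frank–Wolfe method finds a $\theta$-maximizer $\widehat G\in\mathcal K$ in $O(\Lambda^2T^2/\theta^3)$ steps, each requiring an approximate extreme eigenvector [Jag13]. An implementation with fixed operation caps appears in [ZXH, Section 6.4]. On the concentration event,

$$\mathcal L(\widehat G)\ge\mathcal L(G_0)-3\theta .$$

**The error.** Return $q=QF_{\widehat G}$. Replacing $p$ by $\widetilde p$ changes each value of $\mathcal L$ by at most $15\theta\log M$. Using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we obtain

$$h^2:=\int\big(\sqrt{\widetilde p}-\sqrt q\big)^2\le\int\Big(\widetilde p\log\frac{\widetilde p}q-\widetilde p+q\Big)\le33\theta\log M .$$

Since $\int\widetilde p\le7/4$, Cauchy–Schwarz gives

$$\|p-q\|_1\le3\theta+h(3+h)\le54\sqrt{\theta\log M}.$$

**Sampling.** Propose $z\sim Q$ and accept with probability $F_{\widehat G}(z)/M^5$. Stop after $\lceil M^6\log(1/\theta)\rceil$ proposals, returning zero if none was accepted. This happens with probability at most $\theta$. An accepted point has density $q/\int q$, whose total variation distance from $p$ is at most $\|p-q\|_1$. This proves Theorem 2.3. □

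## 8 Scope of the guarantee

Theorem 1.1 recovers the density, and in general the state itself cannot be recovered from these samples. The normalized amplitudes $e_\mu+e_{-\mu}$ and $e_\mu-e_{-\mu}$ are orthogonal, but for large $|\mu|$ their densities differ by $O(e^{-|\mu|^2})$ in $L^1$. The learner does recover an approximate support: by (9), the span of $\Xi$ carries all but $64kt$ of the trace of $\rho$.

The polynomial exponents are very large and have not been optimized. We do not prove a bit-complexity bound. The lower bound below applies only to statistical query algorithms.

## A A statistical query lower bound for positive square roots

We prove Theorem 1.2. Norms and expectations without a subscript refer to standard real Gaussian measure.

**The hard densities.** Put $\lambda^2=k/32$, $\eta=e^{-\lambda^2/2}=e^{-k/64}$, and $h(x)=\sqrt2\cos(\lambda x/2)$. Then $h^2=1+\cos\lambda x$ and $\|h\|^2=1+\eta$. The Taylor polynomial of $h$ of degree below $k$ has $L^2$ error at most

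$$\sqrt2\,\frac{(\lambda/2)^k(2k)^{k/2}}{k!}\le\sqrt2\,(e/8)^k\le\sqrt2\,e^{-k}.$$

For $j<k$, the function $x^j$ is the $L^2$ limit of $\big(2(e^{sx/2}-1)/s\big)^j$ as $s\to0$. Hence, for some $0<s\le1/k$, a real linear combination $g$ of the functions $e^{jsx/2}$, $0\le j<k$, satisfies $\|g-h\|\le2e^{-k}$.

For a unit vector $v$, define

$$p_v(x)=\varphi(x)\,g(\langle v,x\rangle)^2/\|g\|^2,\qquad \chi_v(x)=\cos(\lambda\langle v,x\rangle).$$

The function $\sqrt{\varphi(x)}\,e^{js\langle v,x\rangle/2}$ is a multiple of $\sqrt{\varphi(x-jsv)}$. Thus $p_v$ has the form (2), with $\operatorname{rank}S=1$ and means in the unit ball. For large $k$, we have $\mathbb E|g^2-h^2|\le6e^{-k}$, and therefore

$$\int\big|p_v-\varphi(1+\chi_v)\big|\le12e^{-k}+\eta\le2\eta. \tag{18}$$

**Correlations.** Choose $m=\lceil e^{d/20}\rceil$ unit vectors with pairwise inner products of magnitude at most $1/2$. They exist for large $d$, since two random normalized sign vectors violate this condition with probability at most $2e^{-d/8}$. For any unit $v,v'$,

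$$\mathbb E\chi_v\chi_{v'}=\tfrac12\big(e^{-\lambda^2|v-v'|^2/2}+e^{-\lambda^2|v+v'|^2/2}\big).$$

This lies in $[0,\eta]$ for distinct vectors of the family, and in $[1/2,1]$ when $v=v'$. Testing against $\chi_v$ and using (18) gives

$$\mathrm{TV}(p_v,p_{v'})\ge\tfrac14-\tfrac52\eta>\tfrac15 .$$

Any hypothesis is therefore within $1/10$ of at most one $p_v$.

**Queries.** Let $|\phi|\le1$, and suppose $r\ge1$ vectors satisfy $|\mathbb E\phi\chi_v|>\sqrt{2\eta}$. Apply Cauchy–Schwarz to the corresponding signed sum of the $\chi_v$. It gives $2\eta r^2\le r+\eta r^2$, so $r\le1/\eta$. For large $k$, we have $\sqrt{2\eta}+2\eta\le e^{-k/200}$. By (18), the Gaussian expectation $\mathbb E\phi$ is then a valid answer for all but $1/\eta$ of the densities.

Let the oracle give this answer whenever it is valid. Fix the random choices of an algorithm making at most $n$ queries, and follow its run on Gaussian answers. This is its actual run for all but $n/\eta$ vectors, and its output is accurate for at most one of those. For uniformly random $v$, the success probability is thus at most $(n/\eta+1)/m$. If $n\le e^{d/40}$ and $d\ge k$, this is at most

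$$2\exp\big(d/40+d/64-d/20\big)<2/3$$

for large $k$. This proves Theorem 1.2. □

## AI methodology

This manuscript was written by an AI system. Its proofs have not been refereed or machine-checked.
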